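Claude

*Autonomous unpublished manuscript*

Statistics/Probability Theory

# Minimax estimation of the conditional mode predictor from a left truncated time series

## Abstract

A stationary series is subject to random left truncation with law $G$, and the lost terms leave no trace, not even their positions. We estimate, at a fixed point, the conditional mode of a term given its $d$ predecessors. We assume strong mixing, a joint density of smoothness $\beta>2$, a non-degenerate mode, and that the series exceeds the support of $G$ with positive probability. Its conditional densities given the past lie under an envelope $\varphi$ with $\int\varphi/G<\infty$. For every non-degenerate class of this kind, we prove that the minimax exponent is $(\beta-1)/(2\beta/\omega+d+1)$, where $\omega\in(0,1]$ is a harmonic measure determined by $(\varphi,G)$. The complete-data exponent is retained if and only if Woodroofe's integral $\int \mathrm dF/G$ is at most $2$ for every law $F$ under the envelope.

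## Résumé

**Estimation minimax du prédicteur par le mode conditionnel pour une série tronquée à gauche.** Les termes tronqués d'une série stationnaire disparaissent avec leurs indices. Sous des hypothèses de mélange, de régularité et de domination des densités conditionnelles, nous exprimons l'exposant minimax à l'aide d'une mesure harmonique.

## Version française abrégée

Deux valeurs consécutives d'une série tronquée sont séparées par un nombre inconnu de valeurs perdues. Nous corrigeons cet effet par des poids multiplicatifs dépendant analytiquement d'un paramètre complexe. Sous les hypothèses de la Section 2, le meilleur choix de ces poids fournit l'exposant minimax. La borne inférieure repose sur les théorèmes de Poletsky et d'Ohsawa–Takegoshi. L'exposant des données complètes est conservé si et seulement si $\int \mathrm dF/G\le2$ pour toute loi $F$ dominée par l'enveloppe.

## 1. Introduction

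Let $(Y_t)_{t\in\mathbb Z}$ be a real, strictly stationary series. Let $(T_t)$ be independent and identically distributed (iid) with continuous distribution function (df) $G$, and independent of $(Y_t)$. Put $\delta_t=\mathbf 1_{(Y_t\ge T_t)}$. The *record* $(Y_i^*,T_i^*)_{1\le i\le n}$ lists, in order of occurrence, the pairs $(Y_t,T_t)$ with $1\le t\le N$ and $\delta_t=1$. Neither $N$ nor the indices $t$ are observed. An example is a catalogue of successive events compiled under a fluctuating detection threshold.

Fix $d\ge1$, a compact interval $I$ and $\mathbf x\in I^d$. Put $D=d+1$ and let $f$ be the density of $(Y_1,\dots,Y_D)$. The conditional mode predictor (Collomb et al. [4]) is
$$\Theta(\mathbf x)=\arg\max_{y\in I}f(\mathbf x,y).$$

Ould-Saïd and Tatachak [10] estimated the conditional mode from iid truncated data by weighting a kernel estimator with $1/G$, in the framework of Woodroofe's condition $\int\mathrm dF/G<\infty$ [14]. Mixing data were treated by Liang and de Uña-Álvarez [7] and, for quantiles, by Ould-Saïd et al. [11]. In these works the covariate is available whenever the response is. In forecasting, the covariate consists of earlier terms, which are themselves truncated. Neighbours in the record need not be neighbours in the series, so a kernel estimator applied to them mixes all the lags. This Note determines the cost of separating the lags.

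The closest results concern losses that do not depend on the values. For erasures with retention probability $p$, Polyanskiy et al. [13] and De et al. [5] found the exponent $p/(1-p)$ and a transition at $p=1/2$ in population recovery. Chen et al. [3] and Mazooji and Shomorony [8] recovered subword counts from a deletion channel. Barsotti et al. [2] studied finite Markov chains observed at unknown random times. We borrow from [3] the generating function over skipped positions, and from [13] the use of extremal analytic functions as least favourable perturbations. Under truncation the retention probability $G(Y_t)$ is random and may approach zero. The complex variable of [3,13] must then be replaced by a complex *function*, and the extremal problem involves arbitrarily many complex variables.

Suppose that the conditional density of $Y_t$ given the past belongs to
$$\mathcal K=\{\text{probability densities }p:\ p\le\varphi\}.$$
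Set
$$W=\sup_{p\in\mathcal K}\int\frac pG,\qquad \alpha=\inf_{p\in\mathcal K}\int Gp .$$
Both are attained at the density equal to $\varphi$ to the left of some point and to zero on its right.

A *step function* is a finite complex combination of indicators of intervals, bounded or not. For such a function $v$, consider the weight
$$w_t=1-\delta_t\,\frac{1-v(Y_t)}{G(Y_t)} .$$
It equals $1$ when $Y_t$ is lost, so products of consecutive weights can be computed from the record. Moreover,
$$\mathbb E[w_t\mid Y]=v(Y_t),\qquad \mathbb E[|w_t|^2\mid Y]=\Big(|v|^2+|1-v|^2\frac{1-G}{G}\Big)(Y_t).\tag{1}$$
This leads to two convex functionals,
$$V_1(v)=\sup_{p\in\mathcal K}\int|v|\,p,\qquad V_2(v)=\sup_{p\in\mathcal K}\int\Big(|v|^2+|1-v|^2\frac{1-G}{G}\Big)p .$$
The choice $v=0$ removes all unwanted lags on average. Its second moments are summable when $V_2(0)=W-1<1$. Otherwise we reach $v=0$ by analytic continuation.

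A *disc* is a holomorphic map $\zeta\mapsto v_\zeta$, from a neighbourhood of the closed unit disc to a finite-dimensional space of step functions, with $v_0=0$. Let $\lambda$ be normalized arc length on the unit circle $\mathbb T$, and define
$$\omega=\sup\big\{\lambda\{\zeta\in\mathbb T:V_2(v_\zeta)<1\}\ :\ v\text{ is a disc with }V_1(v_\zeta)<1\text{ on }\mathbb T\big\}.\tag{2}$$
A pair $(v,E)$ is *admissible of weight* $\theta>0$ if $v$ is a disc as in (2), $E\subset\mathbb T$ is compact, $\lambda(E)=\theta$, and $V_2(v_\zeta)<1$ on $E$. Such pairs exist for all $0<\theta<\omega$. If $W<2$, the pair $(0,\mathbb T)$ is admissible of weight $1$.

We now define the estimator. Let $G_n$ be the empirical df of the $T_i^*$ attached to the $\lceil n/\log n\rceil$ largest $Y_i^*$. For a kernel $K$ and a bandwidth $h$, put
$$H_y(\mathbf u)=h^{-D}K\Big(\frac{y-u_D}h\Big)\prod_{l=1}^dK\Big(\frac{x_l-u_l}h\Big),$$
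$$S_n(v;y)=\sum_{i_1<\dots<i_D}\frac{H_y(Y^*_{i_1},\dots,Y^*_{i_D})}{\prod_lG_n(Y^*_{i_l})}\prod_{\substack{i_1<j<i_D\\ j\notin\{i_1,\dots,i_D\}}}\Big(1-\frac{1-v(Y_j^*)}{G_n(Y_j^*)}\Big).\tag{3}$$
Given an admissible pair of weight $\theta$, let $Q$ be the outer function with
$$Q(0)=1,\qquad |Q|=h^{\beta(1-1/\theta)}\text{ on }E,\qquad |Q|=h^\beta\text{ on }\mathbb T\setminus E.$$
It exists because the prescribed $\log|Q|$ has mean zero. Following Carleman's continuation formula (see [1]), we take the smallest maximizer
$$\hat\Theta_n(\mathbf x)=\arg\max_{y\in I}\hat S_n(y),\qquad \hat S_n(y)=\operatorname{Re}\int_ES_n(v_\zeta;y)\,Q(\zeta)\,\mathrm d\lambda(\zeta).\tag{4}$$
The estimator is arbitrary if $n\le2$ or a denominator vanishes. For the pair $(0,\mathbb T)$, it simply maximizes $S_n(0;\cdot)$.

## 2. Main results

Fix $\beta>2$, $\nu\ge2$ and $M,c>0$. Let $\|\cdot\|_\beta$ be the Hölder norm of order $\beta$ on $\mathbb R^D$, including the suprema of the derivatives of order less than $\beta$. We denote by $\mathcal P$ the class of stationary laws satisfying (A) below.

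**(A)**

- **(a)** For each $k\ge0$, the law of $Y_{k+1}$ given $Y_1,\dots,Y_k$ has a density bounded by $\varphi$.
- **(b)** The strong mixing coefficient at lag $k$ is at most $Mk^{-\nu}$.
- **(c)** $\|f\|_\beta\le M$.
- **(d)** $f(\mathbf x,\Theta(\mathbf x))-f(\mathbf x,y)\ge c\,(y-\Theta(\mathbf x))^2$ for $y\in I$.
- **(e)** $\mathbb P(G(Y_1)=1)\ge c$.

**(B)**

- **(a)** $\varphi\ge0$ is bounded and continuous, $\int\varphi>1$, $\int\varphi/G<\infty$ (with $0/0=0$), and $G>0$ on $I$.
- **(b)** There is a density $p_0\le(1-c')\varphi$, with $c'>0$ and $\int Gp_0<1$, whose iid sequence satisfies (A: c,d,e) with constants $M/2$ and $2c$ and has its mode in the interior of $I$.

**(H)**

- **(a)** $K$ is $C^1$ and compactly supported, $\int K=1$, and $\int u^jK(u)\,\mathrm du=0$ for $1\le j<\beta$.
- **(b)** $h=\bar n^{-1/(2\beta/\theta+D)}$, where $\bar n$ is the largest power of $2$ not exceeding $n$.

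**Remark 1.** Assumption (A: a) holds, with a suitable envelope, for autoregressions of any order with bounded regression function and Gaussian innovations. No Markov property is assumed. Assumption (A: e) makes $G$ estimable. Assumption (B: a) is Woodroofe's condition for the envelope, and it allows $G(Y_1)$ to be arbitrarily small. Assumption (B: b) says that the class is not degenerate, and is used only for lower bounds.

For $0<\theta\le1$ write
$$r(\theta)=\frac{\beta-1}{2\beta/\theta+d+1}.$$

**Theorem 2.1.** *Assume* (B: a) *and* (H), *and build* (4) *from an admissible pair of weight $\theta$. There is a constant $C$ such that, for all $u>0$,*
$$\limsup_{N\to\infty}\ \sup_{\mathbb P\in\mathcal P}\mathbb P\big(|\hat\Theta_n(\mathbf x)-\Theta(\mathbf x)|\ge uN^{-r(\theta)}\big)\le C/u .$$

The next theorem shows that no procedure has a better exponent than those obtained from discs. The infima are over all estimators based on the record, which may use $N$, $G$ and $\varphi$.

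**Theorem 2.2.** *Assume* (B).

(i) *For some $u>0$, even if $Y_1,\dots,Y_N$ are all observed,*
$$\liminf_{N\to\infty}\ \inf_{\tilde\Theta}\sup_{\mathbb P\in\mathcal P}\mathbb P\big(|\tilde\Theta-\Theta(\mathbf x)|\ge uN^{-r(1)}\big)\ge\tfrac14 .$$

(ii) *If $\omega<1$, then for every $r>r(\omega)$,*
$$\liminf_{N\to\infty}\ \inf_{\tilde\Theta}\sup_{\mathbb P\in\mathcal P}\mathbb P\big(|\tilde\Theta-\Theta(\mathbf x)|\ge N^{-r}\big)\ge\tfrac12 .$$

**Theorem 2.3.** *Under* (B: a), *$\omega=1$ if and only if $W\le2$. If $W\ge2$, then*
$$\frac1{W-1}\le\omega\le\frac{\alpha}{1-\alpha}.\tag{5}$$
*If $p\in\mathcal K$ and $\int p/G>2$, then $\omega\le\omega_0$ for some $\omega_0<1$ depending only on $p$ and $G$.*

The *minimax exponent* is the supremum of the $r$ for which some estimator has error $O_{\mathbb P}(N^{-r})$ uniformly over $\mathcal P$. The three theorems give:

**Corollary 2.4.** *Under* (B), *the minimax exponent is $r(\omega)>0$. It equals the complete-data exponent $r(1)$ if and only if $W\le2$. If $W<2$, the minimax rate is exactly $N^{-r(1)}$, and the maximizer of $S_n(0;\cdot)$ attains it.*

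**Remark 2.** The threshold is already present arbitrarily close to independence. Let $p$ be a density with $\int p/G<\infty$ and the properties of $p_0$ in (B: b), and take $\varphi=(1+\eta)p$. If $\int p/G<2$, the complete-data rate holds for small $\eta$. If $\int p/G>2$, the exponent is at most $r(\omega_0)<r(1)$, however small $\eta$ is.

**Remark 3.** Above the threshold, $W$ does not determine $\omega$. If $G$ is constant on the support of the density attaining $W$, then (5) gives $\omega=1/(W-1)$.

In contrast, let $G\ge2/3$ outside a left half-line $S$, with $\int_S\varphi=\eta<1$ and $\int_S\varphi/G=T$, so that $W\ge T$. Fix $\theta<1$. Take $v_\zeta=(1-q(\zeta))\mathbf 1_S$, where $q$ is outer, $q(0)=1$, and $|q|$ equals $t$ on an arc of measure $\theta$ and $t^{-\theta/(1-\theta)}$ elsewhere. Then $V_1\le\eta(1+\|q\|_\infty)$, and on the arc $V_2\le\frac12+\eta(1+t)^2+t^2T$. Choose $t$ with $t^2T<1/4$, and consider $v_{\rho\zeta}$ as $\rho\uparrow1$. This gives $\omega\ge\theta$ for small $\eta$. Thus $W$ can be arbitrarily large while $\omega$ is arbitrarily close to $1$.

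**Remark 4.** When $W<2$, the estimator requires no knowledge of $\varphi$ or $G$. Otherwise they enter only through the choice of $(v,E)$. A pair admissible for $G_0$ remains admissible for every $G\ge G_0$. For $W\ge2$ we determine the rate only up to a factor $N^{o(1)}$, and we have no closed form for (2) in general.

## 3. Proofs

The constants $C$ may change from line to line. They do not depend on $N$ or on $\mathbb P\in\mathcal P$.

### 3.1. Proof of Theorem 2.1

Successive conditioning in (A: a) gives, for nonnegative functions $q_j$,
$$\mathbb E\prod_jq_j(Y_j)\le\prod_j\sup_{p\in\mathcal K}\int q_jp .\tag{6}$$

*Step 1: estimation of $G$.* By (A: b,e) and Chebyshev's inequality, with probability $1-o(1)$ at least $cN/2$ indices satisfy $G(Y_t)=1$. Then $cN/2\le n\le N$, and $G_n$ uses only such indices. Given $(Y_t)$ and $(\delta_t)$, it is the empirical df of an iid sample from $G$ of size $\asymp N/\log N$.

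Apply Bernstein's inequality at points where $G=j/N$, and interpolate by monotonicity. With probability $1-o(1)$,
$$|G_n-G|\le C(\log N)\sqrt{G/N}\quad\text{on }\{G\ge\tau_N\},\qquad\tau_N=2N^{-2/3}.$$
The expected number of recorded terms with $G(Y_t)<\tau_N$ is at most $N\tau_N^2\int\varphi/G=o(1)$. Hence, on an event $\Omega_N$ of probability $1-o(1)$ uniformly over $\mathcal P$, we have $n\ge cN/2$ and
$$\big|1/G_n(Y_i^*)-1/G(Y_i^*)\big|\le\eta_N\,G(Y_i^*)^{-3/2}\quad(i\le n),\qquad\eta_N=\frac{C\log N}{\sqrt N} .\tag{7}$$
On $\Omega_N$, $\bar n$ takes a bounded number of values. By a union bound we may therefore treat $h$ as deterministic, with $(Nh^D)^{-1/2}\asymp h^{\beta/\theta}$.

*Step 2: the sum with true weights.* Fix $y\in I$ and put $J=\partial_yH_y$. This is a product of functions of one variable, with
$$\|J\|_1\le Ch^{-1},\qquad \|J\|_2^2\le Ch^{-D-2},\qquad \|J\|_\infty\le Ch^{-D-1}.$$
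For large $N$, $G$ is bounded below on the support of each factor.

For $\mathbf t=(t_1<\dots<t_D)$ in $[1,N]$, call *skipped* the other integers of $[t_1,t_D]$, and let $k(\mathbf t)$ be their number. At most $(k+1)^{d-1}$ tuples have given $t_1$ and $k$. With $G$ in place of $G_n$, the derivative in $y$ of (3) at $v_\zeta$ is
$$S^\circ(\zeta)=\sum_{\mathbf t}\xi_{\mathbf t},\qquad\xi_{\mathbf t}=J(Y_{\mathbf t})\prod_l\frac{\delta_{t_l}}{G(Y_{t_l})}\prod_{j\text{ skipped}}w_j .$$
By (1), its conditional mean given $Y$ is the holomorphic function
$$\Psi(\zeta)=\sum_{\mathbf t}J(Y_{\mathbf t})\prod_{j\text{ skipped}}v_\zeta(Y_j).$$

Choose $b\in(0,1)$ that bounds $V_1(v_\zeta)$ on $\mathbb T$ and $V_2(v_\zeta)$ on $E$. By (6),
$$\mathbb E|\Psi(\zeta)|\le CNh^{-1}\sum_k(k+1)^{d-1}b^k\le CNh^{-1},\qquad\zeta\in\mathbb T.\tag{8}$$
For $\zeta\in E$, (1) and (6) give $\mathbb E|\xi_{\mathbf t}|^2\le Ch^{-D-2}b^{k(\mathbf t)}$. Given $Y$, terms with disjoint spans $[t_1,t_D]$ are independent. Applying Cauchy–Schwarz to the other pairs yields
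$$\mathbb E|S^\circ-\Psi|^2\le \frac{CN}{h^{D+2}}\sum_{k,k'}[(k+1)(k'+1)]^{d-1}(k+k'+2D)\,b^{(k+k')/2}\le \frac{CN}{h^{D+2}}.\tag{9}$$

*Step 3: replacing $G$ by $G_n$.* On $\Omega_N$, by (7), each weight in $\xi_{\mathbf t}$ changes by at most $e_j=C\eta_N\delta_jG(Y_j)^{-3/2}$. We have $\mathbb E[e_j\mid Y]=C\eta_NG(Y_j)^{-1/2}$ and $\int\varphi G^{-1/2}<\infty$. Expand the products, condition on $Y$, and use (6). Each unchanged factor $|w_j|$ contributes at most $\sqrt b$. Thus, for $\zeta\in E$,
$$\begin{aligned}\mathbb E\big[|\partial_yS_n(v_\zeta;y)-S^\circ(\zeta)|\mathbf 1_{\Omega_N}\big]&\le\frac{CN}h\sum_k(k+1)^{d-1}\big[(1+C\eta_N)^D(\sqrt b+C\eta_N)^k-b^{k/2}\big]\\&\le CN\eta_N/h.\end{aligned}\tag{10}$$

*Step 4: the complete-data sum.* Since $v_0=0$,
$$\int_{\mathbb T}\Psi Q\,\mathrm d\lambda=\Psi(0)=\sum_{t=1}^{N-d}J(Y_t,\dots,Y_{t+d}).$$
By Taylor's formula, $\mathbb E\Psi(0)/N=\partial_yf(\mathbf x,y)+O(h^{\beta-1})$. The covariance of two summands at lag $k\le d$ is $O(h^{-D-2})$. For $k>d$, by (6) and (A: b), its modulus is at most $C\min\{h^{-2},h^{-2D-2}(k-d)^{-2}\}$. Splitting the sum at $k=h^{-D}$ gives $\operatorname{Var}\Psi(0)\le CNh^{-D-2}$.

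Put $e=\hat S_n/N-f(\mathbf x,\cdot)$. Using (8) on $\mathbb T\setminus E$ and (9), (10) on $E$, we obtain, uniformly in $y\in I$,
$$\mathbb E[|e'(y)|\mathbf 1_{\Omega_N}]\le\frac Ch\Big\{h^\beta+h^{\beta(1-1/\theta)}\big[(Nh^D)^{-1/2}+\eta_N\big]\Big\}\le Ch^{\beta-1}.$$

*Step 5: the maximizer.* By (A: d), $c(\hat\Theta_n-\Theta)^2\le e(\hat\Theta_n)-e(\Theta)$. If $z\le|\hat\Theta_n-\Theta|<2z$, the integral of $|e'|$ over $I\cap[\Theta-2z,\Theta+2z]$ is therefore at least $cz^2$. By Markov's inequality, this occurs together with $\Omega_N$ with probability at most $Ch^{\beta-1}/z$. Sum over $z=2^juN^{-r(\theta)}$, $j\ge0$. ∎

### 3.2. From the absence of discs to polynomials

We use two published theorems.

**Poletsky's theorem [12].** Let $\Omega\subset\mathbb C^m$ be a domain and $\mathcal E\subset\Omega$ be open. Put $u(z)=-\sup\lambda\{\zeta\in\mathbb T:\gamma(\zeta)\in\mathcal E\}$, over holomorphic maps $\gamma$ from a neighbourhood of the closed unit disc to $\Omega$ with $\gamma(0)=z$. Then $u$ is plurisubharmonic.

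Clearly $-1\le u\le0$, and $u=-1$ on $\mathcal E$. We call $u$ the *extremal function* of $(\mathcal E,\Omega)$.

**The Ohsawa–Takegoshi theorem [9], for extension from a point.** Let $\Omega\ni0$ be a bounded pseudoconvex domain. There is a constant $C_\Omega$ such that, for each plurisubharmonic $\psi$ with $\psi(0)>-\infty$, some holomorphic $F$ satisfies $F(0)=1$ and $\int_\Omega|F|^2e^{-\psi}\le C_\Omega e^{-\psi(0)}$.

As in Demailly [6], we apply the latter to large multiples of a fixed weight. Operations on vectors below are coordinatewise.

**Lemma 3.1.** *Assume* (B: a) *and let $\omega<\theta<1$. There exist:*

- *disjoint intervals $I_1,\dots,I_m$ carrying all the mass of $\varphi$, and numbers $g_a\in(0,1]$ with $G\le g_a$ on $I_a$;*
- *smooth densities $p_a$ with compact support in $I_a$;*
- *a compact convex set $\mathcal M$ of positive probability vectors, with $\sum_a\mu_ap_a\le\varphi$ for all $\mu\in\mathcal M$;*
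- *constants $C,\tau>0$ and, for each integer $s\ge1$, a polynomial $P_s$ on $\mathbb C^m$ with real coefficients and degree at most $Cs$,*

*such that $P_s(0)=e^{-\theta s}$ and*
$$|P_s(v)|\le C\quad\text{if }\sum_a\mu_a|v_a|\le1\text{ for all }\mu\in\mathcal M,\tag{11}$$
$$|P_s(z(1-g+gw))|\le Ce^{-s}\quad\text{if }|z-1|\le\tau\text{ and }\sum_a\mu_a^*|w_a|^2\le1\text{ for all }\mu\in\mathcal M.\tag{12}$$
*Here $z\in\mathbb C$, $\mu_a^*=\mu_ag_a/\alpha_\mu$ and $\alpha_\mu=\sum_a\mu_ag_a$.*

**Proof.** *Step 1: relaxing the constraints.* We claim that, for some $\varepsilon>0$, every disc with $V_1<1+\varepsilon$ on $\mathbb T$ satisfies
$$\theta_1:=\lambda\{V_2(v_\zeta)<1+\varepsilon\}\le\theta.\tag{13}$$
Since $\omega<1$, we have $W\ge2$. For a constant function $z$,
$$V_1(z)=|z|,\qquad V_2(z)=|z|^2+(W-1)|1-z|^2.\tag{14}$$
In particular, $z_0=1-1/W$ satisfies $V_1(z_0)=V_2(z_0)=z_0$.

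Take a finite-dimensional space containing the constants and the values of the disc. In that space, let $u$ be the extremal function of $(\{V_2<1\},\{V_1<1\})$. These sets are nested because $V_1^2\le V_2$. By (2), $u(0)\ge-\omega$.

For $W\varepsilon\le t\le1$, consider the map $(1-t)v_\zeta+tz_0$, with centre $tz_0$. By convexity and the maximum principle, it has $V_1<1$ on the closed unit disc. It also has $V_2<1$ wherever $V_2(v_\zeta)<1+\varepsilon$. Hence $u(tz_0)\le-\theta_1$. Moreover $u=-1$ on $[z_0,1)$.

The restriction of $u$ to constants is thus a nonpositive subharmonic function on the unit disc, at most $-\theta_1$ on the slit $[W\varepsilon,1)$. Seen from $0$, this slit has harmonic measure $1-\frac4\pi\arctan\sqrt{W\varepsilon}$. The two-constants theorem gives
$$\theta_1\Big(1-\frac4\pi\arctan\sqrt{W\varepsilon}\Big)\le\omega .$$
This proves (13), with $\varepsilon$ independent of the disc and of the dimension.

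*Step 2: discretization.* Let $\eta>0$ be small, and choose $g_*\in(0,1)$ with $\int_{G\le g_*}\varphi/G\le\eta$. One cell is $\{G\le g_*\}$, to which we attach $g_a=g_*$. Cut its complement into finitely many intervals on which $1/G$ oscillates by at most $\eta$, and attach to each the supremum $g_a$ of $G$ on it. Discard the cells for which $\varphi_a:=\int_{I_a}\varphi$ is zero. Put
$$\mathcal M=\big\{(1-\eta)\mu+\eta(\varphi_a)_a/\|\varphi\|_1:\ \mu\text{ is a probability vector with }\mu_a\le\varphi_a\big\}.$$
Its elements have coordinates at most $\kappa\varphi_a$, where $\kappa=1-\eta+\eta/\|\varphi\|_1<1$. As $\varphi$ is continuous, there are smooth densities $p_a$, compactly supported in $I_a$, with $\kappa\varphi_ap_a\le\varphi$.

For $v\in\mathbb C^m$ define
$$V_1'(v)=\max_{\mathcal M}\sum_a\mu_a|v_a|,\qquad V_2'(v)=\max_{\mathcal M}\sum_a\mu_a\Big(|v_a|^2+|1-v_a|^2\frac{1-g_a}{g_a}\Big).$$
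Let $\tilde v=\mathbf 1_{(G>g_*)}\sum_av_a\mathbf 1_{I_a}$, which is linear in $v$. The cell masses of any $p\in\mathcal K$ are bounded by $\mu/(1-\eta)$ for some $\mu\in\mathcal M$. Using $|1-v_a|^2\le2+2|v_a|^2$, we get
$$V_1(\tilde v)\le\frac{V_1'(v)}{1-\eta},\qquad V_2(\tilde v)\le\frac{1+2\eta}{1-\eta}V_2'(v)+3\eta .$$
Fix $\eta$ so small that $V_i'(v)<1+\eta$ implies $V_i(\tilde v)<1+\varepsilon$, for $i=1,2$.

*Step 3: the polynomials.* The domain $\Omega=\{V_1'<1+\eta\}$ is bounded, convex and balanced, and contains $\mathcal E=\{V_2'<1+\eta\}$. By (13), the extremal function $u$ of $(\mathcal E,\Omega)$ satisfies $u(0)\ge-\theta$.

Apply the Ohsawa–Takegoshi theorem to $\psi=2su$, and multiply the resulting function by $e^{-\theta s}$. This gives $F_s$ with
$$F_s(0)=e^{-\theta s},\qquad\int_\Omega|F_s|^2\le C,\qquad\int_{\mathcal E}|F_s|^2\le Ce^{-2s}.$$
By the mean value inequality, $|F_s|\le C$ on $\{V_1'\le1+\eta/2\}$ and $|F_s|\le Ce^{-s}$ on $\{V_2'\le1+\eta/2\}$.

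The last set lies in $\{V_1'\le1+\eta/4\}$. There, by Cauchy's inequality, the homogeneous part of degree $k$ of $F_s$ is at most $C[(1+\eta/4)/(1+\eta/2)]^k$. Truncation at degree $Cs$ therefore changes $F_s$ by at most $e^{-s}$ on that set. Take real parts of the coefficients to obtain $P_s$. The bounds persist because the sets are invariant under conjugation, and (11) follows.

Finally,
$$V_2'(1-g+gw)=\max_{\mathcal M}\sum_a\mu_a(1-g_a+g_a|w_a|^2),$$
which is at most $1$ for the vectors $w$ in (12). By compactness, there is $\tau>0$ such that $V_2'(zv)\le1+\eta/2$ whenever $V_2'(v)\le1$ and $|z-1|\le\tau$. ∎

### 3.3. Proof of Theorem 2.2

We begin with (ii). Choose $\theta\in(\omega,1)$ with $r(\theta)<r$ and apply Lemma 3.1 with
$$h=N^{-1/(2\beta/\theta+D)},\qquad s=\lceil(\beta/\theta)\log(1/h)\rceil .$$
Then $e^{-\theta s}\asymp h^\beta$ and $Nh^De^{-2s}\le1$.

Write $P_s(v)=\sum_{|i|\le R_0}c_iv^i$, where $i\in\mathbb N^m$ and $s\le R_0\le Cs$. Put $R=\lceil R_0/\min_ag_a\rceil$. The symbol $\Lambda_N$ stands for a fixed power of $\log N$, which may change from line to line.

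*Step 1: a random word.* The *type* of a word on $\{1,\dots,m\}$ is its vector of letter counts. We first record an elementary fact. Let $\mu$ maximize $\mu^i$ over a compact convex set of positive probability vectors, and put $\rho_a=i_a/(|i|\mu_a)$. The first-order condition and the usual lower bound for multinomial coefficients give
$$\sum_a\mu'_a\rho_a\le1\ \text{ for every }\mu'\text{ in the set},\qquad\binom{|i|}{i}\mu^i\ge(|i|+1)^{-m}\rho^{-i}.\tag{15}$$
Here $0^0=1$, and $\rho=0$ if $i=0$. This applies both to $\mathcal M$ and to $\{\mu^*:\mu\in\mathcal M\}$, which is also compact and convex.

For each $i$ with $|i|\le R_0$, list two pairs $(k,\mu)$:

- one with $\mu\in\mathcal M$ maximizing $\mu^i$, and $k=|i|$;
- one with $\mu\in\mathcal M$ maximizing $(\mu^*)^i$, and $k=\lfloor|i|/\alpha_\mu\rfloor\le R$.

Draw a pair uniformly from this list, whose length is at most $\Lambda_N$. Then draw $k$ iid letters with law $\mu$. Let $\pi(i)$ be the probability that the word has type $i$.

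By (11), (15) and Cauchy's inequality on the polydisc of radii $\rho$, we have $|c_i|\le C\rho^{-i}\le\Lambda_N\pi(i)$. Define $\sigma=c_i/\pi(i)$ for a word of type $i$ with $|i|\le R_0$, and $\sigma=0$ otherwise. Then $|\sigma|\le\Lambda_N$.

Now retain each letter $a$ independently with probability $g_a$. Let $\pi^*(j)$ be the probability that the retained word has type $j$. Given $(k,\mu)$, its length is $\mathrm{Bin}(k,\alpha_\mu)$ and its letters are iid with law $\mu^*$. For the second pair listed for $j$, the integer $|j|$ is a mode of this binomial law, and so has probability at least $1/(R+1)$. Thus $\rho^{-j}\le\Lambda_N\pi^*(j)$ for $|j|\le R_0$, where $\rho$ now comes from the set $\{\mu^*\}$.

Put $a_{jk}=\mathbb E[\sigma;\ \text{length }k,\ \text{retained type }j]$. This vanishes for $|j|>R_0$, and
$$\sum_{j,k}a_{jk}z^kw^j=P_s(z(1-g+gw)).$$
By (12), (15) and Cauchy's inequality on the polydisc of radii $\sqrt\rho$,
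$$\Big|\sum_ka_{jk}z^k\Big|^2\le\Lambda_Ne^{-2s}\pi^*(j),\qquad|z-1|\le\tau.\tag{16}$$

*Step 2: two stationary series.* Put $L=R^6$ and $\ell=D+L$. A *block* is a vector of length $\ell$,
$$(U_1,\dots,U_d,\ Z_1,\dots,Z_k,\ U_D,\ Z_1',\dots,Z'_{L-k}).$$
To generate it, draw a word as above. Given the word, the vector $\mathbf U=(U_1,\dots,U_D)$ and all the $Z_l,Z_l'$ are independent. The density of $Z_l$ is $p_a$ if the $l$th letter is $a$, and that of $Z'_l$ is $p_0$. Under hypothesis $\iota\in\{0,1\}$, the vector $\mathbf U$ has density
$$p_0^{\otimes D}+\iota\gamma\sigma\chi_h,\qquad\chi_h(\mathbf u)=\chi\Big(\frac{u_D-\Theta_0}h\Big)\prod_{l=1}^d\chi\Big(\frac{u_l-x_l}h\Big).\tag{17}$$
Here $\chi$ is smooth and compactly supported, with $\int\chi=0$ and $\chi(0)=\chi'(0)=1$. We take $\gamma=(\log N)^{-C_1}$ with $C_1$ large. The point $\Theta_0$ is the conditional mode under hypothesis $0$, whose law does not involve $\chi_h$.

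Mark the integers independently with probability $\varepsilon=\ell^{-\nu-2}$. Start an independent block at $t$ if $t$ is marked and $t+1,\dots,t+\ell-1$ are not. This has probability $\varepsilon'=\varepsilon(1-\varepsilon)^{\ell-1}$, and blocks cannot overlap. Fill the remaining positions with iid variables of density $p_0$. This defines stationary laws $\mathbb P_0$ and $\mathbb P_1$.

*Step 3: both laws belong to $\mathcal P$ for large $N$.* Under $\mathbb P_0$, the density $f_0$ of $D$ consecutive terms is a mixture of products of $p_0,p_1,\dots,p_m$. The products other than $p_0^{\otimes D}$ have total weight at most $(\ell+D)\varepsilon\to0$. Hence $\|f_0-p_0^{\otimes D}\|_\beta\to0$, and $\Theta_0$ tends to the mode in (B: b).

The density $p_0$ is continuous, and positive at that mode and at each $x_l$. Since $\gamma\sup|\sigma|\to0$, (17) is a density within a factor $1+o(1)$ of $p_0^{\otimes D}$.

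Integrating out any coordinate of $\mathbf U$ cancels the perturbation. So $D$ consecutive terms are affected only if they form the vector $\mathbf U$ of a block with $k=0$. Therefore
$$f_1=f_0+\varepsilon'\gamma e^{-\theta s}\chi_h,\qquad\|f_1-f_0\|_\beta\to0.\tag{18}$$
This gives (A: c). The marginal law tends to $p_0$ in total variation, which gives (A: e).

For (A: d), the second derivative of $p_0^{\otimes D}(\mathbf x,\cdot)$ at its mode is at most $-4c$. Hence that of $f_\iota(\mathbf x,\cdot)$ is at most $-3c$ on a fixed neighbourhood of this mode. This proves the inequality on that neighbourhood, and uniform convergence proves it on the rest of $I$.

For (A: a), condition on the marks and on all pairs $(k,\mu)$. Given also the preceding terms, the density of a term is $p_0$, or $\sum_a\mu_ap_a$, or, for $U_D$, at most $(1+o(1))p_0$. Each is bounded by $\varphi$, and averaging preserves this bound.

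For (A: b), the mixing coefficients vanish from lag $2\ell$ on. Replacing any block that starts in $(-\ell,0]$ by iid terms makes $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge1}$ independent. It changes the series with probability at most $\ell\varepsilon$. All the coefficients are thus at most $3\ell\varepsilon=o(\ell^{-\nu})$.

Finally, (18) gives $\partial_yf_1(\mathbf x,\Theta_0)=\varepsilon'\gamma e^{-\theta s}/h$. This derivative vanishes at the mode $\Theta_1$ of $f_1(\mathbf x,\cdot)$, and $|\partial_y^2f_1|\le M$. Hence
$$|\Theta_1-\Theta_0|\ge\gamma N^{-r(\theta)}/\Lambda_N.\tag{19}$$

*Step 4: the records are indistinguishable.* Reveal the marks and the terms outside blocks. For each block, also reveal $\mathbf U$, the ordered values of the $Z_l$ retained with probabilities $g_a$, and the ordered values of the recorded $Z'_l$.

The record can be simulated from these data. Keep each retained $Z_l\in I_a$ with probability $G(Z_l)/g_a$, truncate $\mathbf U$ and the terms outside blocks, and draw each $T_i^*$ from its law given $Y_i^*$. We may ignore the event that a block straddles an end of $[1,N]$. It depends only on the marks and has probability at most $2\ell\varepsilon\to0$.

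For one block, let $j$ be the retained type and $j'$ the number of recorded $Z_l'$. By exchangeability, the remaining data have the same law given $(\mathbf U,j,j')$ under both hypotheses. Put $\alpha_0=\int Gp_0\in(0,1)$, and let $b_L$ be the mass function of $\mathrm{Bin}(L,\alpha_0)$. The density of $(\mathbf U,j,j')$ is $p_0^{\otimes D}q+\iota\gamma\chi_h\Delta$, where
$$q(j,j')=\sum_k\mathbb P(\text{length }k,\text{ retained type }j)\,b_{L-k}(j'),\qquad\Delta(j,j')=\sum_ka_{jk}b_{L-k}(j').$$
The chi-square divergence for one block is therefore at most $C\gamma^2h^D\sum\Delta^2/q$. We claim that
$$\sum_{j,j'}\Delta^2/q\le\Lambda_Ne^{-2s}.\tag{20}$$

Since $|\Delta|\le\Lambda_Nq$, Hoeffding's inequality shows that the terms with $j'>\alpha_0L+R^4$ contribute at most $\Lambda_Ne^{-2R^2}$. For the other $j'$, and $k\le R$,
$$\varrho_k(j'):=\frac{b_{L-k}(j')}{b_L(j')}=\prod_{l=0}^{k-1}\frac{L-j'-l}{(1-\alpha_0)(L-l)}\ge(1-CR^{-2})^R\ge\frac12 .$$
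There $q\ge\pi^*(j)b_L(j')/2$, so these terms contribute at most
$$2\sum_{|j|\le R_0}\frac1{\pi^*(j)}\Big\|\sum_ka_{jk}\varrho_k\Big\|^2_{L^2(b_L)}.\tag{21}$$

Let $B_1,\dots,B_L$ be iid Bernoulli$(\alpha_0)$ variables with sum $B$, and put $X_l=(\alpha_0-B_l)/(1-\alpha_0)$. Then
$$\varrho_k(B)=\mathbb E\Big[\prod_{l\le k}(1+X_l)\,\Big|\,B\Big]=\sum_t\binom kt e_t,$$
where $e_t$ is the average of the $\binom Lt$ products of $t$ distinct $X_l$. These products are orthogonal, so for $t\le R$,
$$\|e_t\|_2^2=\Big(\frac{\alpha_0}{1-\alpha_0}\Big)^t\Big/\binom Lt\le(CR/L)^t .$$
Now $\sum_ka_{jk}\binom kt$ is the $t$th Taylor coefficient at $z=1$ of the polynomial in (16). By Cauchy's inequality, the norm in (21) is at most
$$\big(\Lambda_Ne^{-2s}\pi^*(j)\big)^{1/2}\sum_t\tau^{-t}(CR/L)^{t/2}.$$
The last sum is bounded because $R/L\to0$. There are at most $\Lambda_N$ types $j$, so (20) follows.

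Given the marks, there are at most $N$ independent blocks. Each has chi-square divergence at most $\gamma^2\Lambda_N/N$, where $\Lambda_N$ does not depend on $C_1$. For $C_1$ large, the total variation distance between the two laws of the record therefore tends to $0$. By (19), $|\Theta_1-\Theta_0|>2N^{-r}$ for large $N$. Le Cam's two-point inequality proves (ii).

For (i), let a block consist of $\mathbf U$ alone, with density $p_0^{\otimes D}+\iota\gamma h^\beta\chi_h$ and $h=N^{-1/(2\beta+D)}$. Take $\varepsilon$ and $\gamma$ to be small constants. Then $\mathbb P_0$ is iid and $\|f_1-f_0\|_\beta\le C\gamma$. The mixing coefficients are at most $3D\varepsilon$ and vanish from lag $2D$ on. As in Step 3, both laws lie in $\mathcal P$, and their modes differ by at least a constant times $h^{\beta-1}$. A fully observed block has chi-square divergence at most $C\gamma^2/N$. For small $\gamma$ the total variation distance is thus at most $1/2$, which proves (i). ∎

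### 3.4. Proof of Theorem 2.3

If $W<2$, the zero disc gives $\omega=1$. Let $W\ge2$. For a constant function $z$, put $\varsigma=(1+z)/(1-z)$. By (14), $V_1(z)<1$ means $\operatorname{Re}\varsigma>0$, and $V_2(z)<1$ means $\operatorname{Re}\varsigma>W-1$.

Let $\varsigma(\zeta)$ map the unit disc conformally onto the strip $\varepsilon<\operatorname{Re}\varsigma<W-1+\varepsilon$, with $\varsigma(0)=1$. The right edge has harmonic measure $(1-\varepsilon)/(W-1)$. Use the corresponding discs $z(\rho\zeta)$, and let $\rho\uparrow1$ and then $\varepsilon\downarrow0$. Fatou's lemma gives $\omega\ge1/(W-1)$. In particular $\omega=1$ when $W=2$.

For the upper bounds, fix $p\in\mathcal K$ and put $\alpha_p=\int Gp$. Take a disc as in (2) and let $\theta=\lambda\{V_2(v_\zeta)<1\}$. If $V_2(v)<1$ and $v=1-G+Gw$, then $\int G|w|^2p<\alpha_p$. By Cauchy–Schwarz, for bounded $q\ge0$,
$$\Big|\int qvp-\int q(1-G)p\Big|^2\le\alpha_p\int q^2Gp.\tag{22}$$

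First take $q=1$. The function $z(\zeta)=\int v_\zeta p$ has values in the unit disc and vanishes at $0$. Hence $\operatorname{Re}\frac{1+z}{1-z}$ is positive and has mean $1$ on $\mathbb T$. By (22), it is at least $(1-\alpha_p)/\alpha_p$ on a set of measure $\theta$. Choosing $p$ with $\alpha_p=\alpha$ completes the proof of (5).

Next suppose $\int p/G>2$, and take $q=\min\{(1-G)/G,T\}$. Put
$$z_*=\int q(1-G)p,\qquad \rho_*^2=\alpha_p\int q^2Gp .$$
As $T\to\infty$, $z_*$ tends to $S=\int p/G-2+\alpha_p$ and $\rho_*^2$ tends to $\alpha_pS$. Since $S>\alpha_p$, we can fix $T$ with $0<\rho_*<z_*$.

The subharmonic function $\log|z_*-\int qv_\zeta p|$ equals $\log z_*$ at $0$. It is at most $\log(z_*+T)$ on $\mathbb T$, and by (22) at most $\log\rho_*$ on a set of measure $\theta$. The mean value inequality gives
$$\theta\le\omega_0:=\frac{\log((z_*+T)/z_*)}{\log((z_*+T)/\rho_*)}<1 .$$
This bound depends only on $p$ and $G$, and such a $p$ exists whenever $W>2$. ∎

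## References

[1] L. Aizenberg, Carleman's Formulas in Complex Analysis, Kluwer, Dordrecht, 1993.

[2] F. Barsotti, Y. De Castro, T. Espinasse, P. Rochet, Estimating the transition matrix of a Markov chain observed at random times, Statist. Probab. Lett. 94 (2014) 98–105.

[3] X. Chen, A. De, C.H. Lee, R.A. Servedio, S. Sinha, Polynomial-time trace reconstruction in the smoothed complexity model, arXiv:2008.12386.

[4] G. Collomb, W. Härdle, S. Hassani, A note on prediction via estimation of the conditional mode function, J. Statist. Plann. Inference 15 (1987) 227–236.

[5] A. De, R. O'Donnell, R.A. Servedio, Sharp bounds for population recovery, Theory Comput. 16 (2020).

[6] J.-P. Demailly, Regularization of closed positive currents and intersection theory, J. Algebraic Geom. 1 (1992) 361–409.

[7] H.-Y. Liang, J. de Uña-Álvarez, Asymptotic normality for estimator of conditional mode under left-truncated and dependent observations, Metrika 72 (2010) 1–19.

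[8] K. Mazooji, I. Shomorony, Substring density estimation from traces, arXiv:2210.10917.

[9] T. Ohsawa, K. Takegoshi, On the extension of $L^2$ holomorphic functions, Math. Z. 195 (1987) 197–204.

[10] E. Ould-Saïd, A. Tatachak, Asymptotic properties of the kernel estimator of the conditional mode for the left truncated model, C. R. Acad. Sci. Paris, Ser. I 344 (2007) 651–656.

[11] E. Ould-Saïd, D. Yahia, A. Necir, A strong uniform convergence rate of a kernel conditional quantile estimator under random left-truncation and dependent data, Electron. J. Stat. 3 (2009) 426–445.

[12] E.A. Poletsky, Plurisubharmonic functions as solutions of variational problems, Proc. Sympos. Pure Math. 52, Part 1 (1991) 163–171.

[13] Y. Polyanskiy, A.T. Suresh, Y. Wu, Sample complexity of population recovery, arXiv:1702.05574.

[14] M. Woodroofe, Estimating a distribution function with truncated data, Ann. Statist. 13 (1985) 163–177.
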